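# A NOTE ON PRESCRIBED SUBGRADIENTS AND THE RESTRICTIONS OF A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

Borwein [1] recovers the directional derivatives and increments of a proper lower semi-continuous convex function on a Banach space from well chosen subgradients at nearby points. We ask what survives when the choice of subgradient is taken away. The data are then the set of all points of subdifferentiability, together with one prescribed subgradient at each of them.

For a finite dimensional subspace $E$ of an infinite dimensional Banach space we give an exact answer. A family of proper lower semi-continuous convex functions on $E$ has extensions which all share the same data if and only if, after one linear functional is subtracted from all of them, its members are bounded below and have the same recession cone (Theorem 2).

If $E$ is a closed subspace with separable dual and infinite codimension, a single set of data serves for *every* proper lower semi-continuous convex function on $E$ with bounded level sets (Theorem 3). In particular, in infinite dimensions such data need not place any restriction on a given directional derivative or increment.

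## 1. Preliminaries.

All Banach spaces are real. We write $\Gamma(X)$ for the proper lower semi-continuous (l.s.c.) convex functions on $X$, and $E^\perp$ for the annihilator in $X^*$ of a subspace $E$. The *level sets* of $f$ are the sets $\{f\le r\}$, $r\in\mathbb R$. For $f\in\Gamma(X)$ the set $\operatorname{dom}\partial f=\{x\mid\partial f(x)\neq\emptyset\}$ is nonempty [5]. The *support function* of $W\subset X^*$ is $\sigma_W(x)=\sup_{w\in W}w(x)$.

Let $D\subset X$ and $s:D\to X^*$. We call $f\in\Gamma(X)$ a *primitive* of $s$ if

$$\operatorname{dom}\partial f=D\quad\text{and}\quad s(x)\in\partial f(x)\ \text{ for all }x\in D.\tag{1}$$

We use the Fenchel–Moreau theorem [11] in the following form. If $F:X^*\to(-\infty,\infty]$ is proper, convex and weak-star l.s.c., then $f(x)=\sup_y\{y(x)-F(y)\}$ belongs to $\Gamma(X)$, and

$$y\in\partial f(x)\iff y\ \text{ minimizes }\ y'\mapsto F(y')-y'(x)\ \text{ on }X^*.\tag{2}$$

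The *recession cone* of $f\in\Gamma(X)$ is

$$\operatorname{rec}f=\{h\mid f(x+h)\le f(x)\text{ for all }x\}.$$

It contains $h$ as soon as $f$ is bounded above on one half-line $a+\mathbb R_+h$. To see this, apply convexity and lower semi-continuity to the points $(1-\frac1n)x+\frac1n(a+nh)$. Consequently, if $E$ is a closed subspace which meets $\operatorname{dom}f$, then

$$\operatorname{rec}(f|_E)=E\cap\operatorname{rec}f.\tag{3}$$

Finally we recall the two results of [1] which concern us. Theorem 2 of [1], which refines a formula of Taylor [10], states that for $f\in\Gamma(X)$, $x_0\in\operatorname{dom}f$ and $h\in X$,

$$f'(x_0;h)=\inf_{\varepsilon>0}\ \sup\{x^*(h)\mid x^*\in S_\varepsilon(x_0)\}.\tag{4}$$

Here $S_\varepsilon(x_0)$ consists of those $\varepsilon$-subgradients at $x_0$ which lie in $\partial f(x)$ for some $x$ with $\|x-x_0\|\le\varepsilon$ and $|f(x)-f(x_0)|\le\varepsilon$. For $x_1,x_2\in\operatorname{dom}f$, Corollary 3 of [1] provides points $z_n$ tending to a point of the segment between them, and $z_n^*\in\partial f(z_n)$, such that

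$$f(x_1)-f(x_2)=\lim_n z_n^*(x_1-x_2).\tag{5}$$

## 2. The main results.

The primitives of a map always have the following in common.

**PROPOSITION 1.** *Let $f$ and $g$ be primitives of $s:D\to X^*$, and let $a\in D$. Then $f-s(a)$ and $g-s(a)$ are bounded below and have the same recession cone.*

*Proof.* Subtracting the functional $s(a)$ throughout, we may suppose that $s(a)=0$. Then $a$ minimizes both functions. Let $h\in\operatorname{rec}f$ and $t\ge0$. The point $a+th$ also minimizes $f$, so it lies in $D$, and

$$s(a+th)(h)\le f(a+th+h)-f(a+th)=0.$$

Hence $g(a)\ge g(a+th)-t\,s(a+th)(h)\ge g(a+th)$, and so $h\in\operatorname{rec}g$. Now interchange $f$ and $g$. □

Under further hypotheses much more is determined. The whole relation $\partial f$ determines $f$ up to a constant [8]. In Hilbert space a maximal monotone relation is determined by its selection of least norm. This is the basic example of a principal section in the sense of Brezis and Pazy [3], [4].

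Nguyen and Khanh [7] give formulae for the support functions of the values of a maximal monotone relation. These use the least norm selection when $X$ and $X^*$ are uniformly convex, and an arbitrary selection when $X$ is reflexive and the domain has interior points. Related structure formulae for domains with interior are in [2]. Lassonde [6] treats relatives of (4) for nonconvex functions, with the subgradients again left free to be chosen.

We shall show that for arbitrary selections in infinite dimensions, Proposition 1 is the only constraint on the restrictions to a finite dimensional subspace. The construction uses a sequence of switches, whose settings change the function but not the data (1). The next proposition builds one switch.

We write elements of $\ell_\infty$ as $z=(u,\xi)$, where $u$ is coordinate $0$ and $\xi=(\xi_k)_{k\ge1}$. The finitely supported sequences form the subspace $c_{00}$. Each $c\in c_{00}$ is also regarded as a linear functional on $\ell_\infty$.

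**PROPOSITION 2.** *There are convex functions $H_0,H_1:\ell_\infty\to[0,\infty]$, l.s.c. for coordinatewise convergence, with the following properties.*

(a) *If $\|\xi\|\le1$, then $H_0(u,\xi)=0$ for $u\le1$ and $H_1(u,\xi)=0$ for $u\le0$. For each $\delta>0$ the infimum of $H_1$ on $\{u\ge\delta,\ \|\xi\|\le1\}$ is positive.*

(b) *Given $z\in\ell_\infty$ and $r>0$, there is $n$ such that $H_i(z')\le H_i(z)$ for $i=0,1$ whenever $\|z'-z\|\le r$ and $z'$ agrees with $z$ in coordinates $0,\dots,n$.*

(c) *Given $z\in\ell_\infty$ and $c\in c_{00}$, every coset of $c_{00}$ in $\ell_\infty$ contains a point $z'$ with $(H_i-c)(z')\le(H_i-c)(z)$ for $i=0,1$.*

(d) *If $c\in c_{00}$ and one of $H_0-c$, $H_1-c$ attains its infimum, then the two have a common minimizer in $c_{00}$.*

*Proof.* For $(t,\xi)\in\ell_\infty$ and $k\ge1$ put

$$Y_k(t,\xi)=2^{-k}\big(t+(-1)^k(1-2^{-k})\big)+8^{-k}\xi_k.$$

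These affine functions tend to zero uniformly on bounded sets. Let

$$C=\{(t,\xi)\mid |t|\le1,\ \ |Y_k(t,\xi)-t|\le1-\tfrac12 4^{-k}\text{ for all }k\}.$$

The triangle inequality gives

$$|t|\le1,\ \ |\xi_k|\le2^{k-1}\ \Longrightarrow\ |Y_k(t,\xi)-t|\le1-\tfrac124^{-k}.\tag{6}$$

At a point of $C$ with $t=-1$ every $Y_k$ is negative, and at a point of $C$ with $t=1$ every $Y_k$ is positive.

For $i=0,1$ let $\Omega_i^n$ be the set of zero-one sequences $\omega=(\omega_k)_{k\ge0}$ with $\omega_k=i$ for all $k\ge n$, and let $\Omega_i=\bigcup_n\Omega_i^n$. Write $d_k=\omega_k-\omega_{k-1}$, and say that $\omega$ *jumps* at $k$ if $d_k\ne0$. Define

$$L_\omega=\omega_0t+\sum_{k\ge1}\big(d_kY_k-\tfrac12|d_k|\big),\qquad G_0=\sup_{\omega\in\Omega_0}L_\omega,\qquad G_1=\tfrac12+\sup_{\omega\in\Omega_1}L_\omega.\tag{7}$$

The $k$th term of the sum is nonpositive when $|Y_k|\le\frac12$. Thus $G_0$ and $G_1$ are finite. They are convex and coordinatewise l.s.c. Sequences with at most one jump show that

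$$G_0\ge0,\qquad G_1\ge t+\tfrac12,\qquad G_1\ge\sup_kY_k\ge0.\tag{8}$$

Our functions are

$$H_i(u,\xi)=\min\{G_i(t,\xi)\mid (t,\xi)\in C,\ t\ge u-1\},\tag{9}$$

where $\min\emptyset=\infty$. They are convex and nonnegative. Since $t$ is confined to $[-1,1]$, the minimum is attained when the set is nonempty, and $H_i$ is coordinatewise l.s.c. We need two facts about the functions $G_i$.

*Comparison at $t=\pm1$.* We have

$$\begin{aligned}0&\le G_1-G_0\le\sup_kY_k&&\text{if }t\le-\tfrac12,\\ 0&\le G_0-G_1+1\le\sup_k(-Y_k)&&\text{if }t\ge\tfrac12.\end{aligned}\tag{10}$$

For the left hand inequalities, give $\omega$ one more jump at an index $k$, and let $k\to\infty$. For the right hand ones, remove the last jump of $\omega$. The constant sequences, which have no jump to remove, are covered by (8), since both suprema in (10) are nonnegative.

Let $z\in C$ have $t=-1$, and let $v\in\ell_\infty$. Then $Y_k(z+\theta v)=Y_k(z)+\theta b_k$, where $Y_k(z)<0$ and $b_k\to0$. So $\sup_kY_k(z+\theta v)$ is zero at $\theta=0$ and is $o(\theta)$ as $\theta\downarrow0$. The same reasoning applies to $-Y_k$ when $t=1$. Hence (10) yields, for $z=(t,\xi)\in C$ with $|t|=1$,

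$$G_1(z)-G_0(z)=\tfrac12(1+t),\qquad G_0'(z;\cdot)=G_1'(z;\cdot).\tag{11}$$

*Removal of late jumps.* Fix $i$, put $\eta=2i-1$, and let $1\le m\le n$. We claim that $\Omega_i$ may be replaced by $\Omega_i^n$ in (7) at any point where

$$|Y_k|\le\tfrac12\quad(k\ge m),\qquad \eta Y_k\le\eta Y_m\quad(k>n).\tag{12}$$

Indeed, if $\omega\in\Omega_i\setminus\Omega_i^n$, its last jump is at some $q>n$, and $d_q=\eta$. The terms of $L_\omega$ with $k\ge m$ are nonpositive, so their sum is at most $\eta Y_q-\frac12$. Reset $\omega_k$ to $i$ for all $k\ge m$. The new sequence lies in $\Omega_i^n$, and this sum becomes $0$ or $\eta Y_m-\frac12$. Thus $L_\omega$ does not decrease, which proves the claim.

Observe that $2^kY_k$ tends to $t+1$ along even $k$ and to $t-1$ along odd $k$. So at any point with $\eta t>-1$ we can choose $m$ with

$$\eta Y_m>0,\qquad |Y_k|\le\tfrac14\quad(k\ge m).\tag{13}$$

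*Proof of* (a). Let $\|\xi\|\le1$ and $-1\le t\le0$. Then $(t,\xi)\in C$ by (6), and $|Y_k|\le\frac12$ for $k\ge2$. The remaining part of $L_\omega$, namely $\omega_0t+d_1Y_1-\frac12|d_1|$, is one of

$$0,\qquad t,\qquad Y_1-\tfrac12,\qquad t-Y_1-\tfrac12.$$

All four are nonpositive, because $Y_1=\frac t2-\frac14+\frac{\xi_1}8$. Hence $G_0(t,\xi)=0$, and $G_1(-1,\xi)=0$ by (11). Taking $t=0$ in (9) for $H_0$, and $t=-1$ for $H_1$, gives the first assertion.

Given $\delta>0$, take an even $k$ with $2^{2-k}\le\delta$. If $t\ge-1+\delta$ and $\|\xi\|\le1$, then $G_1\ge Y_k\ge3\cdot4^{-k}-8^{-k}>0$. This gives the second assertion.

*Proof of* (b). We may treat each $i$ separately, and assume that $H_i$ is finite at $z=(u,\xi)$. Let $t$ attain the minimum in (9). Consider those $\xi'$ with $\|\xi'-\xi\|\le r$ which agree with $\xi$ up to index $n$. For large $n$, (6) shows that all the points $(t,\xi')$ lie in $C$. It suffices to show that, for large $n$, they all satisfy $G_i(t,\xi')=G_i(t,\xi)$.

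If $\eta t>-1$, choose $m$ as in (13) at $(t,\xi)$. For large $n$, (12) holds at all the points $(t,\xi')$. The equality follows, since for $\omega\in\Omega_i^n$ the function $L_\omega$ involves only $t,\xi_1,\dots,\xi_n$. If $\eta t=-1$, this argument applies to $G_{1-i}$, and (11) transfers the conclusion to $G_i$.

*Proof of* (c). Let $a$ belong to the coset. Let $z'$ agree with $z$ in coordinates $0,\dots,n$ and with $a$ afterwards. For large $n$ we have $c(z')=c(z)$, and (b) applies.

*Proof of* (d). Suppose that $H_i-c$ attains its infimum. As $H_i$ is nondecreasing in $u$, we must have $c_0\ge0$. Therefore, for $l=0,1$,

$$\begin{aligned}(H_l-c)(u,\xi)&\ge(G_l-c)(t,\xi)-c_0&&\text{if }t\text{ attains the minimum in (9)},\\ (H_l-c)(t+1,\xi)&\le(G_l-c)(t,\xi)-c_0&&\text{if }(t,\xi)\in C.\end{aligned}\tag{14}$$

It follows that $G_i-c$ has a minimizer $z=(t,\xi)$ on $C$. We show that it has one with $|t|=1$.

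Suppose that $|t|<1$. Choose $m$ as in (13) at $z$. Then choose $n\ge m$ such that $|Y_k(z)|\le\frac12\eta Y_m(z)$ and $|\xi_k|\le2^{k-1}$ for $k>n$. Let $v\in c_{00}$ have $v_0=1$, $v_k=8^k(1-2^{-k})$ for $1\le k\le n$, and $v_k=0$ for $k>n$. Put $z_\theta=z+\eta\theta v$. Then

$$Y_k(z_\theta)=Y_k(z)+\eta\theta\quad(k\le n),\qquad Y_k(z_\theta)=Y_k(z)+2^{-k}\eta\theta\quad(k>n).$$

For $k\le n$ the function $Y_k-t$ is constant along this line. For $k>n$ we can use (6). So $z_\theta\in C$ whenever $|t+\eta\theta|\le1$.

Moreover $L_\omega(z_\theta)=L_\omega(z)+\eta\theta\mu_\omega$, where

$$\mu_\omega=\omega_n+\sum_{k>n}2^{-k}d_k=(1-2^{-n-1})\omega_n+\sum_{k>n}2^{-k-1}\omega_k\in[0,1].$$

Thus $\eta\mu_\omega\le i$ for all $\omega\in\Omega_i$, with equality on $\Omega_i^n$. This gives

$$(G_i-c)(z_\theta)\le(G_i-c)(z)+\big(i-\eta c(v)\big)\theta\tag{15}$$

for all $\theta\ge0$. It also gives (15) for $-\frac14\eta Y_m(z)\le\theta<0$, because (12) then holds at $z_\theta$. Since $z$ is a minimizer and $z_\theta\in C$ for small $\theta$ of either sign, the coefficient of $\theta$ in (15) is zero. Taking $\theta=1-\eta t$, we obtain a minimizer whose coordinate $0$ equals $\eta$.

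So let $(t,\xi)$ minimize $G_i-c$ on $C$, with $|t|=1$. Whether a point minimizes a finite convex function on a convex set depends only on the directional derivatives there. By (11), $(t,\xi)$ minimizes both $G_0-c$ and $G_1-c$ on $C$. By (14), $(t+1,\xi)$ minimizes both $H_0-c$ and $H_1-c$. Part (c) replaces it by a point of $c_{00}$. □

We now assemble the switches. In the next theorem $s$ is chosen before $W$.

**THEOREM 1.** *Let $V$ be a separable closed subspace of infinite codimension in a Banach space $X$, and let $N\subset V$ be a closed convex cone containing $0$. There are a set $D\subset X$ and a map $s:D\to V^\perp$ with the following property. Suppose that $W\subset V^*$ satisfies*

(i) *$W$ is the union of an increasing sequence of weak-star compact convex sets containing $0$, and $V^*\setminus W$ is a countable union of weak-star compact sets;*

(ii) *$\sigma_W$ vanishes on $N$, and the supremum defining $\sigma_W(p)$ is not attained for any $p\in V\setminus N$.*

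*Then $s$ has a primitive $f$ with $f|_V=\sigma_W$.*

*Proof. The map $s$.* Let $(p_j)_{j\ge1}$ be a sequence in $V$ all of whose tails are dense, and put $\kappa_j=1/(j(1+\|p_j\|))$. Since $X/V$ is infinite dimensional, there is a biorthogonal system $(e_{jk},e_{jk}^*)$, $j\ge1$, $k\ge0$, in $X\times V^\perp$. We scale it so that $\|e_{jk}\|\le\kappa_j/j^2$.

Define affine maps $A_j:X^*\to\ell_\infty$ and linear maps $T_j:c_{00}\to X$ by

$$A_jy=\big(y(e_{j0})+\kappa_j(y(p_j)-1),\ y(e_{j1}),\ y(e_{j2}),\dots\big),\qquad T_jc=c_0\kappa_jp_j+\sum_kc_ke_{jk}.$$

Then

$$c(A_jy)=y(T_jc)-c_0\kappa_j.\tag{16}$$

By adding to $y$ a finite combination of the $e_{jk}^*$ with $j$ fixed, we can add any element of $c_{00}$ to $A_jy$. This changes neither $y|_V$ nor $A_ly$ for $l\neq j$. We call it *adjusting block $j$*.

If $\|y\|\le j$, then $|y(e_{jk})|\le\kappa_j/j\le1$ for all $k$, and coordinate $0$ of $A_jy$ is at most $1$. So Proposition 2(a) provides constants $\lambda_j>0$ such that, whenever $\|y\|\le j$,

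$$\begin{aligned}H_0(A_jy)&=0,\\ H_1(A_jy)&=0&&\text{if }y(p_j)\le1-1/j,\\ \lambda_jH_1(A_jy)&\ge1&&\text{if }y(p_j)\ge1+2/j.\end{aligned}\tag{17}$$

Let $\mathcal C$ be the set of $c\in c_{00}$ for which $H_0-c$ or $H_1-c$ attains its infimum. For each $c\in\mathcal C$ fix a common minimizer $\zeta(c)\in c_{00}$, as in Proposition 2(d). Let $D$ consist of all points

$$x=p+\sum_{j\le n}\lambda_jT_jc^j\tag{18}$$

with $p\in N$, $n\ge1$ and $c^1,\dots,c^n\in\mathcal C$.

For each $x\in D$ fix one such representation. Let $s(x)$ be obtained from the zero functional by adjusting blocks $1,\dots,n$ so that $A_js(x)=\zeta(c^j)$. Then $s(x)\in V^\perp$. For $j>n$ we have $A_js(x)=(-\kappa_j,0,0,\dots)$, a point at which both $H_0$ and $H_1$ vanish.

*The function $f$.* Now let $W$ be given. Write $W=\bigcup W_m$ and $V^*\setminus W=\bigcup B_m$ as in (i), with both sequences increasing.

Let $w'\in B_m$. As $0\in W_m$, separation gives $p\in V$ with $\sigma_{W_m}(p)<1<w'(p)$. Since $W_m$ is bounded, there is then $j\ge m$ with

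$$\sigma_{W_m}(p_j)\le1-1/j,\qquad w'(p_j)>1+2/j.\tag{19}$$

By compactness of $B_m$ there is a finite set $J_m$ of indices $j\ge m$, all satisfying the first inequality, such that each $w'\in B_m$ satisfies the second for some $j\in J_m$. Put $i(j)=1$ if $j\in\bigcup_mJ_m$, and $i(j)=0$ otherwise. Define

$$F(y)=\sum_{j\ge1}\lambda_jH_{i(j)}(A_jy),\qquad f(x)=\sup_{y\in X^*}\{y(x)-F(y)\}.\tag{20}$$

The function $F$ is nonnegative, convex and weak-star l.s.c., and $F(0)=0$. So $f\in\Gamma(X)$ and (2) applies.

If $y|_V\notin W$, then $y|_V\in B_m$ for all large $m$. By (17) and (19), infinitely many terms of $F(y)$ are then at least $1$. Thus

$$F(y)<\infty\ \Longrightarrow\ y|_V\in W.\tag{21}$$

On the other hand, if $w\in W_m$, then $w(p_j)\le1-1/j$ for every $j$ with $i(j)=1$ outside the finite set $\bigcup_{l<m}J_l$. So for each $w\in W$ and $r>0$ there is $n$ such that

$$H_{i(j)}(A_jy)=0\quad\text{whenever }j>n,\ \ y|_V=w,\ \ \|y\|\le r.\tag{22}$$

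Take any extension $y\in X^*$ of a given $w\in W$. By (22), only finitely many terms of $F(y)$ are nonzero. Proposition 2(c), with $z=0$ and $c=0$, lets us adjust the corresponding blocks so that these terms vanish as well. Hence each $w\in W$ has an extension at which $F=0$. With (21) and $F\ge0$, this proves that $f|_V=\sigma_W$.

*Each $s(x)$ is a subgradient.* Let $x\in D$ have the chosen representation (18). If $F(y)<\infty$, then $y(p)\le0$ by (21) and (ii). Therefore

$$F(y)-y(x)\ge\sum_{j\le n}\lambda_j\big[H_{i(j)}(A_jy)-y(T_jc^j)\big].$$

Equality holds at $y=s(x)$, and by (16) this choice of $y$ minimizes every bracket. So $s(x)\in\partial f(x)$.

*There are no other points of subdifferentiability.* Let $y\in\partial f(x)$. Then $w=y|_V$ lies in $W$. Choose $n$ as in (22) with $r=\|y\|+1$. By Proposition 2(b) there is $l$ such that $F(y\pm v)\le F(y)$ for each $v\in X^*$ with $\|v\|\le1$ which vanishes on the closed subspace

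$$V+\operatorname{span}\{e_{jk}\mid j\le n,\ k\le l\}.$$

By (2) every such $v$ vanishes at $x$, so $x$ belongs to this subspace. Hence $x$ has the form (18) with $p\in V$ and $c^j\in c_{00}$. It remains to show that $c^j\in\mathcal C$ and $p\in N$.

Put $c^j=0$ for $j>n$. By (2) and (16), $y$ minimizes

$$y'\longmapsto-y'(p)+\sum_{j\ge1}\lambda_j(H_{i(j)}-c^j)(A_jy').\tag{23}$$

Adjusting block $j$ shows that $A_jy$ minimizes $H_{i(j)}-c^j$ on the coset $A_jy+c_{00}$. By Proposition 2(c) it is then a minimizer on all of $\ell_\infty$. Thus $c^j\in\mathcal C$.

Next let $w'\in W$, and extend it to $y'\in X^*$. By (22), all but finitely many terms of the sum in (23) vanish both at $y$ and at $y'$. Using Proposition 2(c), adjust the remaining blocks of $y'$ so that no term is larger at $y'$ than at $y$. The minimality of $y$ now forces $w'(p)\le w(p)$. So the supremum defining $\sigma_W(p)$ is attained at $w$, and (ii) gives $p\in N$. Hence $x\in D$. □

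**REMARKS.** (1) The set $W$ enters (20) only through the zero-one sequence $i(j)$. Setting $i(j)=1$ penalizes, roughly, the half-space $\{w\mid w(p_j)>1\}$. Finitely many penalties can be cancelled by adjusting blocks, while the infinitely many incurred outside $W$ cannot. Proposition 2(d) is what makes $D$ and $s$ independent of the settings.

(2) The form of (7) is familiar from the one dimensional Ising model: up to sign and a constant, $G_0$ and $G_1$ are ground state energies for the two boundary conditions at infinity. The passage from functions to support functions used below is the standard homogenization [9].

Let $E$ be a proper closed subspace of $X$. Fix $b\notin E$ and put $V=E\oplus\mathbb Rb$. To $\varphi\in\Gamma(E)$ with $\varphi\ge1$ we attach the weak-star closed convex set

$$M=\{w\in V^*\mid w(b+e)\le\varphi(e)\text{ for all }e\in E\},\tag{24}$$

which contains $0$. Since $\varphi$ is the supremum of its continuous affine minorants,

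$$\sigma_M(b+e)=\varphi(e)\qquad(e\in E).\tag{25}$$

If $f$ is a primitive of $s$ with $f|_V=\sigma_M$, then $f(b+\cdot)$ extends $\varphi$. It is a primitive of the map $s(b+\cdot)$ on $D-b$, and this translation does not depend on $\varphi$.

**THEOREM 2.** *Let $E$ be a finite dimensional subspace of an infinite dimensional Banach space $X$. For any nonempty family $\mathcal F\subset\Gamma(E)$ the following are equivalent.*

(a) *There is one map $s:D\to X^*$ such that every member of $\mathcal F$ is the restriction to $E$ of a primitive of $s$.*

(b) *There is $w_0\in E^*$ such that the functions $\varphi-w_0$, $\varphi\in\mathcal F$, are each bounded below and all have the same recession cone.*

*Given $w_0$ as in* (b), *one can choose $s$ so that $s(x)|_E=w_0$ for every $x\in D$.*

*Proof.* If (a) holds, take $a\in D$ and $w_0=s(a)|_E$. Proposition 1 and (3) give (b).

Assume (b). We may suppose that $w_0=0$, since an extension of $w_0$ to $X$ can afterwards be added to $s$ and to its primitives. Adding a constant preserves (1), so we may also suppose that $\varphi\ge1$ for each $\varphi\in\mathcal F$. Let $N$ be the common recession cone, and apply Theorem 1 to $V=E\oplus\mathbb Rb$ and $N$. For each $\varphi\in\mathcal F$ it suffices to find $W$ satisfying (i) and (ii) with $\sigma_W=\sigma_M$.

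We first check that

$$\{p\in V\mid\sigma_M(p)=0\}=N.\tag{26}$$

If $h\in N$, $w\in M$ and $e\in\operatorname{dom}\varphi$, then $w(b+e+nh)\le\varphi(e)$ for all $n$. Hence $w(h)\le0$, and so $\sigma_M(h)=0$. Conversely, let $\sigma_M(p)=0$. The two functionals which vanish on $E$ and take the values $\pm1$ at $b$ lie in $M$, so $p\in E$. By (25) and subadditivity, $\varphi(e+p)\le\varphi(e)$ for all $e$. Thus $p\in N$.

Now take

$$W=\{0\}\cup\operatorname{ri}M,$$

where $\operatorname{ri}$ denotes relative interior. This set is convex and dense in $M$ [9], so $\sigma_W=\sigma_M$. Both $W$ and its complement are $F_\sigma$ subsets of the finite dimensional space $V^*$. Since convex hulls of compact sets are compact there, (i) holds.

Suppose that $p\in V$ attains its supremum on $W$. Either it does so at $0$, or it does so at a relative interior point of $M$ and is therefore constant on $M$. In both cases $\sigma_M(p)=0$. With (26), this proves (ii). □

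For example, let $E$ be a line. The functions $t^2$ and $e^t$ extend to primitives of one map, as we see by taking $w_0(t)=t$. So do $e^t$ and the indicator function of $(-\infty,0]$, with $w_0=0$. The functions $e^t$ and $e^{-t}$ do not.

Functions with bounded level sets are bounded below and have recession cone $\{0\}$. For these the construction extends to infinite dimensional subspaces.

**THEOREM 3.** *Let $E$ be a closed subspace of infinite codimension in a Banach space $X$.*

(a) *If $E$ is separable, there is one map $s:D\to E^\perp$ such that every $\varphi\in\Gamma(E)$ with norm compact level sets is the restriction of a primitive of $s$.*

(b) *If $E^*$ is separable, there is one map $s:D\to E^\perp$ such that every $\varphi\in\Gamma(E)$ with bounded level sets is the restriction of a primitive of $s$.*

*Proof.* (a) Apply Theorem 1 to $V=E\oplus\mathbb Rb$ and $N=\{0\}$. After adding a constant we have $\min\varphi=\varphi(e_0)=1$ for some $e_0$. For $e\in\operatorname{dom}\varphi$, convexity places $e_0+(e-e_0)/\varphi(e)$ in the compact set $\{\varphi\le2\}$. Since

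$$\frac{b+e}{\varphi(e)}=\frac{b+e_0}{\varphi(e)}+\frac{e-e_0}{\varphi(e)},$$

these vectors, together with $0$, form a relatively compact set $K\subset V$. Hence the sublinear function $\rho(w)=\sup_Kw$ is weak-star continuous on bounded subsets of $V^*$. By (24), $M=\{\rho\le1\}$.

Take $W=\{\rho<1\}$, so that $\sigma_W=\sigma_M$. Condition (i) holds with

$$W_m=\{w\mid\rho(w)\le1-1/m,\ \|w\|\le m\},\qquad B_m=\{w\mid\rho(w)\ge1,\ \|w\|\le m\}.$$

Condition (ii) holds because $W$ is norm open. Now use (25).

(b) We pass to a quotient in which bounded subsets of $E$ become relatively compact. Take a biorthogonal sequence $(x_n,x_n^*)$ in $X\times E^\perp$ with $\|x_n\|=1$. Take $y_n$ in the unit ball of $X^*$ whose restrictions span a norm dense subspace of $E^*$. The operator

$$Sx=\sum_{n\ge1}4^{-n}y_n(x)\,x_{2n}$$

is compact and has norm less than $1$. So $Z=(I-S)E$ is closed. Let $Q:X\to X/Z$ be the quotient map, and let $E_1$ be the closure of $QE$.

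Since $Q|_E=QS|_E$, the operator $Q|_E$ is compact and $E_1$ is separable. The functionals $x_{2n+1}^*$ vanish on $E+Z$, so $E_1$ has infinite codimension in $X/Z$. Let $s_1:D_1\to E_1^\perp$ be given by part (a).

We claim that a bounded sequence $(a_m)$ in $E$ with $Qa_m\to0$ is weakly null. There are $a_m'\in E$ with $a_m-(I-S)a_m'\to0$, and $(a_m')$ is bounded because $I-S$ is invertible. Applying $x_{2n}^*$ gives $y_n(a_m')\to0$ for each $n$. So $(a_m')$ is weakly null, and therefore so is $(a_m)$.

Let $\varphi\in\Gamma(E)$ have bounded level sets. It is bounded below, since it has a continuous affine minorant. Let $\varphi_1\in\Gamma(E_1)$ have as its epigraph the closure of $\{(Qe,r)\mid e\in E,\ r\ge\varphi(e)\}$. The set $\{\varphi_1\le r\}$ lies in the closure of $Q\{\varphi\le r+1\}$, and so is compact.

Clearly $\varphi_1(Qe)\le\varphi(e)$. Conversely, suppose that $Qe_m\to Qe$ and $\varphi(e_m)\le r_m\to r$. Then $(e_m)$ is bounded, so $e_m\to e$ weakly by the claim, and $\varphi(e)\le r$. Thus $\varphi_1\circ Q=\varphi$ on $E$.

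Let $f_1$ be a primitive of $s_1$ which extends $\varphi_1$, and put $f=f_1\circ Q$. Then $f|_E=\varphi$. Every subgradient of $f$ vanishes on $Z$, so $\partial f(x)=Q^*\partial f_1(Qx)$. Hence $f$ is a primitive of the map $s=Q^*\circ s_1\circ Q$ on $Q^{-1}D_1$. This map takes its values in $E^\perp$ and does not depend on $\varphi$. □

Infinite codimension cannot be dropped from Theorem 2 or from Theorem 3(b). Suppose that $E\ne\{0\}$ is closed and of finite codimension, and that two primitives $f,g$ of one map are finite on $E$. The span of $\operatorname{dom}f$ is then closed, and $\operatorname{dom}f$ has an interior point $a$ relative to it.

For $e\in E$, the segment $[a,e)$ consists of such interior points. At each of them $f$ is continuous relative to the span, so the segment lies in $D$ by the Hahn–Banach theorem. On $[a,e]$ the functions $f$ and $g$ are finite, convex and continuous, and they share a subgradient at each point of $[a,e)$. Hence $f(e)-g(e)=f(a)-g(a)$. In particular the restrictions $\|\cdot\|$ and $2\|\cdot\|$ cannot both occur.

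We can now return to (4) and (5).

**COROLLARY 1.** *Let $E$ be a closed subspace of a Banach space $X$, with separable dual and infinite codimension, and let $x_0\in X$. There is one map $s:D\to E^\perp$ such that, for every $g\in\Gamma(X)$ finite at $x_0$ and every $r>0$, some primitive $f$ of $s$ satisfies*

$$f(x_0+h)=g(x_0+h)\qquad(h\in E,\ \|h\|\le r).$$

*In particular $f'(x_0;h)=g'(x_0;h)$ for all $h\in E$.*

*Proof.* Apply Theorem 3(b) to the function equal to $g(x_0+\cdot)$ on the closed ball of radius $r$ in $E$ and to $\infty$ elsewhere. Then translate by $x_0$. □

Fix a nonzero $h\in E$. As $f$ runs over the primitives of this map with $f(x_0)=0$, the left side of (4) takes every value in $[-\infty,\infty]$. Yet $s(x)(h)=0$ for every $x\in D$. So (4) fails for prescribed subgradients however the points are picked, and no other formula in $D$, $s$ and $f(x_0)$ can replace it, even as a one-sided estimate.

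**COROLLARY 2.** *Let $x_1\ne x_2$ be points of an infinite dimensional Banach space $X$. There is one map $s:D\to X^*$ with $s(x)(x_1-x_2)=0$ for all $x\in D$ which has, for every pair of real numbers $r_1,r_2$, a primitive $f$ with $f(x_1)=r_1$ and $f(x_2)=r_2$.*

*Proof.* In Corollary 1 take $x_0=x_2$, $E=\mathbb R(x_1-x_2)$ and $r=\|x_1-x_2\|$. Let $g$ be a continuous affine function with the required values. □

For this map the right side of (5) is zero along every sequence of prescribed subgradients, while the left side is arbitrary.

By Proposition 1 and (3), condition (b) of Theorem 2 is necessary for every closed subspace $E$. Theorem 3 covers large classes of families when $E$ is infinite dimensional. We have not determined whether the condition is sufficient for every separable closed $E$ of infinite codimension.
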